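# Hiding Privacy Demands from the Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Add-remove Heterogeneous Differential Privacy (AHDP) protects a user's privacy demand together with her data, but it hands both to a trusted server. We ask what can be learned when the server is trusted with neither. Firstly, we characterize exactly the channels that a population with hidden demands can implement. Secondly, for binary data we give one randomizer, *logistic response*, that is optimal for every task and every known correlation between data and demand, even against interactive protocols. Thirdly, we determine the minimax error of mean estimation under unknown correlation, up to universal constants, for every demand distribution. One mechanism attains it without knowing that distribution, and it also reports a valid confidence interval. Finally, when data and demand are independent, we determine the minimax rates of high-dimensional mean estimation and of frequency estimation. In these results, users who want little privacy can help by making room for others to be heard.

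## 1 Introduction

People differ in how much privacy they want, and the wish itself is informative. A patient who asks for extreme protection has said something about her diagnosis. Chaudhuri and Courtade [1] showed that conventional heterogeneous differential privacy (DP) can leak through this correlation, and proposed AHDP as a remedy.

Their model is central, so the server sees every value and every demand. In their Remark 1 they consider letting users randomize locally and withhold their demands. They set the idea aside for two reasons. The server would not know which reports are useful, and it might not notice that it has collected only noise.

We turn this objection into a question: **what can a server learn if AHDP must hold against the server itself?** We find that hiding demands can be expensive, and we determine how expensive. We also show that reports can indicate their own reliability, and that the server can certify its accuracy.

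### 1.1 Our Contributions

Let $\nu$ be the distribution of the demand $\epsilon$ in the population. Our results hold for every $\nu$ on $[0,\infty)$, and all of our minimax lower bounds allow full interaction.

1. We show that one concave curve determined by $\nu$ describes exactly what a user's message can convey (Proposition 1). When demands are at most 1, a population is worth its *mean* demand. The effective sample size is $n(\mathbb E\epsilon)^2$, compared with $n\mathbb E[\epsilon^2]$ for public demands.
2. We show that logistic response can simulate every other protocol for bits (Proposition 2). It can be far more informative than randomized response.
3. Under arbitrary unknown correlation, we show that the minimax error for a bounded mean is of order
$$\rho_n(\nu)=\frac1{\sqrt n}+\inf_{0<\tau\le1}\left\{\Pr\{\epsilon<\tau\}+\frac1\tau\sqrt{\frac{\mathbb E e^{-\epsilon}}{n}}\right\}.\tag{1}$$
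A single non-interactive mechanism attains this for all $\nu$ and certifies its error (Proposition 3). For demands uniform on $[0,1]$ the rate is $n^{-1/4}$, whereas public demands allow $n^{-1/3}$.
4. Under independence, we give matching bounds for $d$-dimensional means and, outside a small-sample regime, for $k$-ary frequencies (Propositions 4 and 5).

*Organization:* Section 2 defines the model and Section 3 characterizes it. Section 4 treats correlated data and Section 5 treats independent data. Section 6 concludes. Longer proofs are in the appendices.

### 1.2 Related Work

Heterogeneous demands in the local model [2] have been studied by Chen et al. [3], Fallah et al. [4] and Aliakbarpour et al. [5]. The optimal estimators in [4, 5] weight each report by a function of its sender's known demand. For demands at most 1, the resulting rates are governed by $\sum_i\epsilon_i^2$. Dong and Ge [6] hide the demands in Gaussian mean estimation, but with a trusted server. Cyffers and Ziani [7] prove the folklore fact that protecting a change of demand at level $\min\{\epsilon,\epsilon'\}$ collapses to homogeneous DP. We know of no earlier optimality results for local protocols with hidden demands.

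For a common demand, our definition is the removal version of local DP of Erlingsson et al. [8]. It is also an instance of local DP with input-dependent bounds [9, 10]. In those works the privacy level is a known function of the value being estimated, while here it is a latent variable. Murakami and Kawamoto [11] let users conceal which values they regard as sensitive.

Kairouz, Oh and Viswanath [12] proved that randomized response is optimal for bits among all interactive protocols with public demands. Proposition 2 is the counterpart for hidden demands. We use the testing-curve view of Dong, Roth and Su [13]. The reduction from interactive to non-interactive mechanisms is due to Vadhan and Zhang [14].

With a common demand, Propositions 4 and 5 recover known rates [15, 16]. Their lower bounds follow the Fisher information approach of Barnes, Chen and Özgür [17]. Two of our mechanisms build on the unary encoding of RAPPOR [18], and our confidence interval estimates Manski's bounds for missing data [19].

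## 2 Background and Problem Definition

### 2.1 Notation

A user's *type* is $z=(x,\epsilon)\in\mathcal X\times[0,\infty)$, where smaller $\epsilon$ means more privacy. Message spaces are standard Borel. The symbols $\lesssim$ and $\simeq$ hide universal constants. Integrals without limits are over $[0,1]$.

### 2.2 Local AHDP

A mechanism is universal AHDP [1] if adding a user of any type $(x,\epsilon)$ changes the probability of every event by a factor of at most $e^{\epsilon}$. We impose this on each user's own message.

**Definition 1 (Local AHDP).** A randomizer $Q(\cdot\mid x,\epsilon)$ is *local AHDP* if there is a distribution $R$, called the *cover*, such that for all types and events $S$,
$$e^{-\epsilon}R(S)\le Q(S\mid x,\epsilon)\le e^{\epsilon}R(S).$$

This is universal AHDP for datasets of size at most one, with $R$ the output on the empty dataset. It is equivalent to $Q(S\mid x,\epsilon)\le e^{\epsilon+\epsilon'}Q(S\mid x',\epsilon')$ for all pairs of types, since a user with demand 0 supplies a cover.

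Merely omitting $\epsilon$ from a report does not suffice. For example, Laplace noise of scale $1/\epsilon$ betrays $\epsilon$ through its size. The caveat of [1, Remark 2] also carries over: a user is guaranteed to resemble someone who discloses nothing, but she need not resemble someone who discloses a lot.

An *interactive protocol* has finitely many rounds. In each, the server uses the transcript to choose a user and a query. The user replies based on her type and her own conversation so far. She also has a cover strategy, and each reply has a density with respect to the cover reply. The protocol is local AHDP if, along every conversation, the product of her densities lies in $[e^{-\epsilon},e^\epsilon]$. With finite queries and replies, this says that her whole conversation satisfies Definition 1 against every server.

### 2.3 Background on Comparing Experiments

The *testing region* of a pair of distributions is
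$$\mathcal T(P_0,P_1)=\{(\mathbb E_{P_0}\varphi,\ \mathbb E_{P_1}\varphi):0\le\varphi\le1\}.$$
It is convex and symmetric about $(\frac12,\frac12)$. Blackwell's theorem [20] states that some Markov kernel maps $P_0$ to $P_0'$ and $P_1$ to $P_1'$ if and only if $\mathcal T(P_0',P_1')\subseteq\mathcal T(P_0,P_1)$.

## 3 Characterizing What the Server Can See

Let $q_\epsilon=1/(1+e^\epsilon)$. Define a probability density on $[0,1]$ and its distribution function by
$$g_\epsilon(u)=\begin{cases}e^{\epsilon}&u\le q_\epsilon,\\ e^{-\epsilon}&u>q_\epsilon,\end{cases}\qquad G_\epsilon(r)=\min\{e^\epsilon r,\ 1-e^{-\epsilon}(1-r)\}.$$
Write $g_\nu$ and $G_\nu$ for their averages over $\epsilon\sim\nu$. We will often use the decomposition
$$g_\nu=b+h,\qquad b=\mathbb Ee^{-\epsilon},\qquad h(u)=\mathbb E\big[2\sinh(\epsilon)\mathbf 1\{u\le q_\epsilon\}\big].$$
The function $h$ is nonincreasing, vanishes beyond $1/2$, and has integral $1-b$.

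Suppose holders of the value $x$ have demand distribution $\nu_x$. Since the server does not see demands, it observes the channel $K_x=\int_0^\infty Q(\cdot\mid x,\epsilon)\,\nu_x(d\epsilon)$.

**Proposition 1.** Let $\mathcal X$ be finite.

(A) A channel $(K_x)$ arises from a local AHDP randomizer with cover $R$ if and only if $K_x(S)\le G_{\nu_x}(R(S))$ for all $x$ and $S$.

(B) In that case, $\mathbb E_R\,\phi(dK_x/dR)\le\int\phi(g_{\nu_x})$ for every convex $\phi\ge0$.

*Proof.* Apply Definition 1 to a test $\varphi$ and to $1-\varphi$, and average over the demand. This gives
$$\mathbb E_{K_x}\varphi\le G_{\nu_x}(\mathbb E_R\varphi),\tag{2}$$
which proves necessity.

Conversely, the condition on events implies (2), by writing $\varphi=\int\mathbf 1\{\varphi>s\}\,ds$ and using the concavity of $G_{\nu_x}$. For the pair $(\mathrm{Unif}[0,1],g_{\nu_x})$, the tests $\mathbf 1\{u\le r\}$ attain equality in (2). Blackwell's theorem therefore gives a kernel $T_x$ mapping this pair to $(R,K_x)$. Let $Q(\cdot\mid x,\epsilon)$ be the image of $g_\epsilon$ under $T_x$. It averages to $K_x$, and it is local AHDP because $e^{-\epsilon}\le g_\epsilon\le e^\epsilon$.

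Part (B) is the data-processing inequality for $T_x$. ∎

**Example 1 (Small demands are worth their mean).** Suppose demands are independent of the data, are at most $\delta\le1$, and have mean $\bar\epsilon$. We have
$$(1-e^{-\epsilon})\min\{r,1-r\}\le G_\epsilon(r)-r\le(e^\epsilon-1)\min\{r,1-r\},$$
so $G_\nu\ge G_{\log(2-b)}$. Averaging each term of the minimum in $G_\epsilon$ and using $b\ge1/\mathbb Ee^\epsilon$ gives $G_\nu\le G_{\log\mathbb Ee^\epsilon}$. Second-order Taylor bounds then yield
$$G_{(1-\delta/2)^2\bar\epsilon}\le G_\nu\le G_{(1+\delta)\bar\epsilon}.$$
Thus, for every task on the data with one message per user, the population lies between two homogeneous populations with demand of order $\bar\epsilon$. If a fraction $\kappa$ has demand 1 and the rest have demand 0, the effective sample size for a mean is $\kappa^2n$. With public demands it is $\kappa n$.

## 4 Universal Mechanisms Under Correlation

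### 4.1 Logistic Response

> **Mechanism 1 (Logistic response).** Input: a bit $x$ and a demand $\epsilon$.
> 1. With probability $e^{-\epsilon}$, draw $U$ uniformly from $[0,1]$. Otherwise draw it uniformly from $[0,q_\epsilon]$.
> 2. Send $U$ if $x=1$, and $1-U$ if $x=0$.

The variable $U$ has density $g_\epsilon$, so the mechanism is local AHDP with a uniform cover. The name comes from the coordinate $\log\frac{1-u}{u}$, in which the cover is logistic and a user favors the tail beyond $\pm\epsilon$. A user with a large demand writes where cover messages rarely fall, so extreme reports are the reliable ones.

**Proposition 2.** Fix any $\nu_0,\nu_1$. Suppose that, given the bits $\boldsymbol x\in\{0,1\}^n$, the demands are independent with $\epsilon_i\sim\nu_{x_i}$. Consider any local AHDP protocol that is non-interactive, or interactive with finite query and reply sets. There is a post-processing of the $n$ logistic responses that has exactly the distribution of its transcript, for every $\boldsymbol x$.

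The proof is in Appendix A. Logistic response is therefore optimal for every prior and every loss concerning the bits. The best post-processing depends on $\nu_0$ and $\nu_1$, but the users need to know neither.

**Example 2.** Let 1% of users have demand $\log 99$ and the rest have demand 0, independently of the data. Consider the Fisher information per user about $\Pr\{x=1\}$ at $1/2$. Randomized response with a fair coin as cover gives less than $0.0004$. Logistic response gives about $0.013$. Even with public demands, one cannot exceed $0.04$.

**Remark 1 (Three values).** No randomizer is optimal in this sense when $|\mathcal X|=3$. Take a common demand $0<\epsilon<\log2$, and let $f_x=dK_x/dR$. To match logistic response on an ordered pair $(x,x')$, the set $\{f_x=e^\epsilon,f_{x'}=e^{-\epsilon}\}$ must have cover probability at least $q_\epsilon$. But $R\{f_x=e^\epsilon\}\le q_\epsilon$ always holds. Matching all pairs would thus produce three disjoint sets of probability $q_\epsilon>1/3$.

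### 4.2 Mean Estimation with Unknown Correlation

Now let the types be i.i.d. from an unknown distribution $P$ on $[0,1]\times[0,\infty)$, and let $\theta=\mathbb E_Px$. Put $L=\lceil\log_2n\rceil$. The *level* $j(\epsilon)$ is the least $j\in\{0,\dots,L\}$ with $2^{-j}\le\epsilon$, if there is one.

> **Mechanism 2.** Input: $x\in[0,1]$ and a demand $\epsilon$.
> 1. Independently draw $B\sim\mathrm{Bern}(x)$ and $F\sim\mathrm{Bern}(\frac12\min\{1,e^{1-\epsilon}\})$.
> 2. Draw independent signs $S_{a,j}\in\{\pm1\}$ for $a\in\{0,1\}$ and $0\le j\le L$. All are fair, except that $S_{B,j(\epsilon)}$ has mean $2^{-j(\epsilon)-1}$ if the level exists.
> 3. Send $F$ and all the signs.

The server reads the signs at levels $j\ge1$ only from reports with $F=1$. Users with large demands usually set $F=0$. This removes their noise from the part of the message in which the most private users speak.

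**Proposition 3.** Let $n$ be even and let $\rho_n$ be as in (1).

(A) For every $\nu$, every interactive local AHDP protocol and every estimator, some $P$ with demand distribution $\nu$ has $\mathbb E|\hat\theta-\theta|\gtrsim\rho_n(\nu)$.

(B) Conversely, Mechanism 2 is local AHDP. There is an estimator, not depending on $P$ or $\nu$, with $\mathbb E|\hat\theta-\theta|\lesssim\rho_n(\nu)$ for every $P$.

(C) For any $\gamma\in(0,1)$, the same reports give an interval that, for every $P$, contains $\theta$ with probability at least $1-\gamma$ and has expected length $\lesssim\rho_n(\nu)/\sqrt\gamma$.

The proof is in Appendix C. Part (C) answers the second concern of [1, Remark 1]. If the reports are mostly noise, the server finds out, because its interval is wide.

**Example 3 (Three trust models).** Let demands be uniform on $[0,1]$ and arbitrarily correlated with the data.

| The server sees | Error with threshold $\tau$ | Rate |
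|---|---|---|
| Data and demands | $\tau+1/(n\tau)+n^{-1/2}$ | $O(n^{-1/2})$ |
| Demands only | $\tau+1/\sqrt{n\tau}$ | $O(n^{-1/3})$ |
| Neither | $\tau+1/(\tau\sqrt n)$ | $\Theta(n^{-1/4})$ |

The first row is the mean estimator of [1] with weights $\min\{\epsilon,\tau\}/2$, clipped to $[0,1]$. The second discards demands below $\tau$ and uses local Laplace noise. The third is Proposition 3.

## 5 Independent Data and Demand

In this section the data are i.i.d. and independent of the demands, which are i.i.d. from $\nu$. The mechanisms are tuned to $\nu$. Their privacy holds for every type, even if these assumptions fail.

**Mean estimation.** Let $x\in[-1,1]^d$ have mean $\theta$. Define
$$\phi_d(t)=\int_1^t\min\{\log s,d\}\,ds,\qquad I_d=\int\phi_d(g_\nu).$$
Thus $I_d$ is a truncated relative entropy of $g_\nu$.

**Proposition 4.**

(A) Every interactive local AHDP protocol has worst-case risk
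$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{d^2}{6nI_d+40d}.$$

(B) Conversely, a non-interactive protocol has risk at most $\min\{d,\ 120d^2/(nI_d)\}$.

The proof is in Appendix D.

**Example 4 (The cost of being noticed).** Let a fraction $\kappa$ have demand $\epsilon\ge1$ and the rest have demand 0. Then
$$I_d\simeq\kappa\min\{d,\log(1+\kappa e^\epsilon)\}.$$
If the server knew who these users were, the corresponding quantity would be $\kappa\min\{d,\epsilon\}$. A member of the minority spends about $\log(1/\kappa)$ of her budget on standing out from the cover messages.

**Frequency estimation.** Let $x\in[k]$ have distribution $p$, where $k\ge2$. Define
$$\chi(s)=\frac{s^2}{kb+s},\qquad\Gamma_k=\inf_{t\ge0}\left\{\frac tk+\int\chi\big((h-t)_+\big)\right\}.$$

**Proposition 5.**

(A) Every interactive local AHDP protocol has worst-case risk
$$\mathbb E\|\hat p-p\|_2^2\ge\frac1{18n\Gamma_k+90k}.$$

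(B) Conversely, a non-interactive protocol has risk at most $32/(n\Gamma_k)$.

The proof is in Appendix E. The bounds match up to constants when $n\Gamma_k\ge k$. This is also the scale at which (B) begins to give a nontrivial guarantee in total variation.

**Example 5 (Budgets of different users multiply).** Let a fraction $\kappa\le e^{-\epsilon_0}$ have demand $\epsilon_1$ and the rest have demand $\epsilon_0$, where $1\le\epsilon_0\le\epsilon_1$. For $k\ge e^{\epsilon_0+\epsilon_1}$,
$$k\Gamma_k\simeq e^{\epsilon_0}+\kappa^2e^{\epsilon_0+\epsilon_1}.$$
When the second term dominates, the majority's own data add little. Its budget nevertheless multiplies the value of the minority by $e^{\epsilon_0}$, because it lets the majority stay silent.

## 6 Conclusion and Future Work

AHDP can be enforced against the server, at a cost determined by the curve $G_\nu$. For bits, one randomizer is exactly optimal under every known correlation. For a bounded mean under unknown correlation, one mechanism is rate-optimal for every demand distribution and certifies its own accuracy.

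Two questions remain open. The mechanisms of Section 5 use $\nu$, and we have not determined the cost of learning it. We also treat unknown correlation only for scalar means, so frequencies and regression are natural next cases.

## A Proof of Optimality of Logistic Response

Let $\mathcal T^*$ be the testing region of one logistic response under $x=0$ and $x=1$.

*One message.* Take any local AHDP randomizer and a test $\varphi$ with cover mean $r$. Applying (2) to $\varphi$ and $1-\varphi$ gives
$$\mathbb E_{K_1}\varphi\le G_{\nu_1}(r),\qquad\mathbb E_{K_0}\varphi\ge1-G_{\nu_0}(1-r).$$
For logistic response, the test "the message is at most $r$" attains both bounds at once. Mixing it with the test that always accepts gives a point of $\mathcal T^*$ on or directly above $(\mathbb E_{K_0}\varphi,\mathbb E_{K_1}\varphi)$. The same argument for $1-\varphi$ gives a point on or directly below it. By convexity, $\mathcal T(K_0,K_1)\subseteq\mathcal T^*$. Blackwell's theorem, applied to each user, proves the non-interactive case.

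*Interaction.* The following reduction is that of [14]. We prove it in the form needed here.

Averaging one user's strategy over her demand gives a pair of interactive strategies, one for each bit. Let $\mathcal T$ be the set of pairs of acceptance probabilities over all randomized interactive testers. Each tester sees a local AHDP conversation, so $\mathcal T\subseteq\mathcal T^*$.

There are finitely many deterministic testers. Hence $\mathcal T$ is a centrally symmetric polygon in $[0,1]^2$ containing $(0,0)$ and $(1,1)$. The edges of its lower boundary are nonnegative vectors summing to $(1,1)$. Read each edge as the two probabilities of one outcome. This defines a finite experiment $E$, that is, a pair of distributions on a finite set, whose testing region is $\mathcal T$.

We claim that one sample of $E$ suffices to simulate the user, and we induct on the number of remaining rounds. With no rounds there is nothing to prove. Given a first query $c$, define an experiment $E_c$ as follows. Draw the reply $y$, and then draw a sample from the finite experiment associated with the continuation after $(c,y)$. Both continuations are defined, since finite demands make the possible replies the same under both bits.

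A test on $E_c$ selects, for each $y$, a point of the continuation's region. An interactive tester starting with $c$ can realize the same selection. So the region of $E_c$ lies in $\mathcal T$, and Blackwell's theorem converts a sample of $E$ into one of $E_c$. The simulator replies $y$ and continues by induction.

Since $\mathcal T\subseteq\mathcal T^*$, a logistic response yields a sample of $E$. Users are independent given $\boldsymbol x$, so running one simulator per user reproduces the transcript. ∎

## B Reducing Interactive Protocols to One User

Fix a protocol and a type distribution $P_0$. Let $Q_i(\cdot\mid z)$ be the law of the transcript when user $i$ has type $z$ and the others are drawn from $P_0$. This is a local AHDP randomizer. Its cover is obtained by letting user $i$ play her cover strategy. Write $Q_iP$ for its output law when $z\sim P$.

**Lemma 1.**

(A) The KL divergence between the transcripts under i.i.d. types from $P_0$ and from $P_1$ equals $\sum_i\mathrm{KL}(Q_iP_0\,\|\,Q_iP_1)$.

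(B) Let $P_\theta=p_\theta\times\nu$, where $p_\theta$ is smooth and positive on a finite set, and take $P_0=P_{\theta_0}$. The Fisher information of the transcript at $\theta_0$ is the sum of those of the families $Q_iP_\theta$ at $\theta_0$.

*Proof.* Let $\ell_i(t,z)$ be the product of user $i$'s reply densities along the transcript $t$. Relative to the all-cover transcript, the density under types $z_1,\dots,z_n$ is $\prod_i\ell_i(t,z_i)$.

Put $\ell_i^P=\mathbb E_{z\sim P}\,\ell_i(\cdot,z)>0$. Under i.i.d. types from $P$, the density is $\prod_i\ell_i^P$. The density of $Q_iP$ is $\ell_i^P\prod_{j\ne i}\ell_j^{P_0}$. Taking expected log-likelihood ratios gives (A).

For (B), the score is the sum of the bounded scores $\nabla\log\ell_i^{P_\theta}$. For $i\ne j$, their cross moment is the integral of
$$\nabla\ell_i^{P_\theta}\,(\nabla\ell_j^{P_\theta})^{\mathsf T}\prod_{l\ne i,j}\ell_l^{P_\theta}$$
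against the all-cover law. Expand over the data $x,x'$ of users $i$ and $j$. Each resulting transcript density integrates to one, which leaves $\sum_{x,x'}\nabla p_\theta(x)\nabla p_\theta(x')^{\mathsf T}=0$. ∎

We also use the van Trees inequality [21] with prior $\prod_j2\cos^2(\pi\theta_j)$, whose information per coordinate is $4\pi^2<40$. With Lemma 1(B), it gives the following. Suppose $\theta$ ranges over $[-\frac12,\frac12]^m$, and the output of every local AHDP randomizer has Fisher information of trace at most $\Phi$. Then every interactive protocol has
$$\sup_\theta\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{m^2}{n\Phi+40m}.\tag{3}$$

## C Proof for Unknown Correlation

Put $\sigma=\sqrt{b/n}\le1$.

**Part (A).** The bound $\gtrsim n^{-1/2}$ holds even without privacy, using Bernoulli data independent of the demands.

The function $\tau\mapsto\tau\Pr\{\epsilon<\tau\}$ is nondecreasing and left-continuous. Let $\tau_*$ be the largest $\tau\in(0,1]$ at which it is at most $\sigma$, and put $\delta=\sigma/\tau_*$. Then $\rho_n(\nu)\le n^{-1/2}+2\delta$. If $\tau_*=1$, then $\delta\le n^{-1/2}$ and we are done. Otherwise, letting $\tau\downarrow\tau_*$ gives $\Pr\{\epsilon\le\tau_*\}\ge\delta$.

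Under $P_0$, let $x=0$ always. Under $P_1$, let $x=1$ on a randomized event of probability $\delta/4$ contained in $\{\epsilon\le\tau_*\}$, and $x=0$ otherwise. Both have demand distribution $\nu$. For any randomizer, the two output densities relative to the cover satisfy
$$|f_0-f_1|\le\tfrac\delta4\cdot2\sinh\tau_*\le0.6\sigma,\qquad f_1\ge b.$$
Their KL divergence is at most $\mathbb E_R[(f_0-f_1)^2/f_1]\le0.36/n$. By Lemma 1(A) and Pinsker's inequality, the transcripts are within total variation $1/2$. The means differ by $\delta/4$, so Le Cam's two-point bound gives expected error at least $\delta/16$.

**Privacy of Mechanism 2.** Let the cover consist of fair bits and signs. The likelihood ratio of $F$ is 1 when $\epsilon<1$. Otherwise it is $e^{1-\epsilon}$ or $2-e^{1-\epsilon}$, and both lie in $[e^{1-\epsilon},e^{\epsilon-1}]$. The biased sign, if any, has ratio $1\pm2^{-j-1}$, whose logarithm has absolute value at most $2^{-j}\le\min\{\epsilon,1\}$. The two losses total at most $\epsilon$ for each value of $B$.

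**The estimator.** Let $\beta=\mathbb EF\le eb/2$. From each report, form
$$Y_{a,0}=2S_{a,0},\qquad Y_{a,j}=2^{j+2}FS_{a,j}\quad(j\ge1).$$
Users at levels $j\ge1$ have a fair $F$, so $\mathbb EY_{a,j}=\Pr\{B=a,\ j(\epsilon)=j\}$ for all $j$. Products of distinct $Y$'s have mean zero, since at most one sign is biased. Also $\mathbb EY_{a,j}^2=4^{j+2}\beta$ for $j\ge1$.

Split the users into two halves of size $N=n/2$. The average of $\sum_{j\le J}Y_{a,j}$ over either half is unbiased for
$$A_{a,J}=\Pr\{B=a,\ \epsilon\ge2^{-J}\},$$
and its variance is at most $V_J=(4+22\cdot4^J\beta)/N$. Moreover,
$$A_{1,J}\le\theta\le1-A_{0,J},\qquad\mu_J:=1-A_{0,J}-A_{1,J}=\Pr\{\epsilon<2^{-J}\}.$$

On the first half, compute the corresponding estimates $\hat\mu_J$, together with $\hat\beta=(1+\sum_iF_i)/N$ and $\hat s=\sqrt{\hat\beta/N}$. Choose
$$\hat J\in\arg\min_{0\le J\le L}\ \big(|\hat\mu_J|+2^J\hat s\big).$$
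On the second half, compute the estimates $\hat A_0,\hat A_1$ at level $\hat J$. Output $\hat\theta=\hat A_1$ and the interval
$$[\hat A_1-w,\ 1-\hat A_0+w],\qquad w=2\sqrt{\hat V/\gamma},$$
where $\hat V$ is $V_{\hat J}$ with $\hat\beta$ in place of $\beta$.

**Coverage.** For $Z\sim\mathrm{Bin}(N,\beta)$ we have $\mathbb E[1/(1+Z)]\le1/((N+1)\beta)$. Hence $\mathbb E[\beta/\hat\beta]\le1$. Given the first half, Chebyshev's inequality bounds the probability of missing $\theta$ by
$$2V_{\hat J}/w^2\le\tfrac\gamma2(1+\beta/\hat\beta).$$
The expectation of this bound is at most $\gamma$.

**Accuracy.** Put $s=\sqrt{\beta/N}$. Fix $J$ and define
$$r_J=\mu_J+N^{-1/2}+2^J(s+1/N),$$
$$\Delta=\max_{J'\le J}|\hat\mu_{J'}-\mu_{J'}|,\qquad W=\mu_J+2\Delta+2^J\hat s.$$
Summing the standard deviations of the averages of $Y_{a,j}$ over $a$ and $j\le J$ gives $(\mathbb E\Delta^2)^{1/2}\le4N^{-1/2}+16\cdot2^Js$. Also $\mathbb E\hat s^2=s^2+N^{-2}$. Thus $(\mathbb EW^2)^{1/2}\lesssim r_J$.

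The choice of $\hat J$ gives $|\hat\mu_{\hat J}|+2^{\hat J}\hat s\le W-\Delta$. It follows that $\mu_{\hat J}\le W$, by monotonicity if $\hat J\ge J$ and by the definition of $\Delta$ otherwise. By Cauchy–Schwarz,
$$\mathbb E[2^{\hat J}s]\le\mathbb E[Ws/\hat s]\le(\mathbb EW^2)^{1/2}\big(\mathbb E[\beta/\hat\beta]\big)^{1/2}\lesssim r_J.$$
Therefore $\mathbb E|\hat\theta-\theta|\le\mathbb E[\mu_{\hat J}+V_{\hat J}^{1/2}]\lesssim r_J$. The expected length of the interval is at most $\mathbb E[\mu_{\hat J}+2V_{\hat J}^{1/2}+2w]\lesssim r_J/\sqrt\gamma$.

It remains to show that $\min_Jr_J\lesssim\rho_n(\nu)$. If $nb<1$, then $\mu_0\le eb<e/n$, so $r_0\lesssim n^{-1/2}$. If $nb\ge1$, then $\sigma\ge1/n$ and $s+1/N\lesssim\sigma$. For $\tau\ge1/n$, the level $J=j(\tau)$ has $\mu_J\le\Pr\{\epsilon<\tau\}$ and $2^J\le2/\tau$. For $\tau<1/n$, we have $\sigma/\tau\ge1\gtrsim r_0$. This proves (B) and (C). ∎

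## D Proof for High-Dimensional Means

**Part (A).** Let $X\in\{\pm1\}^d$ have independent coordinates and mean $\theta\in[-\frac12,\frac12]^d$. Fix a randomizer and a message $y$. Put
$$f(x)=\frac{dK_x}{dR}(y),\qquad\bar f=\mathbb Ef(X),\qquad v=\mathbb E[(X-\theta)f(X)]/\bar f.$$
The score at $y$ has coordinates $v_j/(1-\theta_j^2)$, so its squared norm is at most $\frac{16}9\|v\|^2$.

Let $\lambda(X)=\frac25\langle v,X-\theta\rangle-\frac2{25}\|v\|^2$. Since $|v_j|$ and $|X_j-\theta_j|$ are at most $3/2$, we have $\lambda\le d$. Hoeffding's lemma gives $\mathbb Ee^{\lambda}\le1$. The tangent to the convex function $\phi_d$ at $e^\lambda$ gives $\phi_d(t)\ge\lambda t-e^\lambda+1$. Hence
$$\mathbb E\phi_d(f(X))\ge\mathbb E[\lambda(X)f(X)]=\tfrac8{25}\bar f\|v\|^2.$$
Integrate over $y\sim R$ and apply Proposition 1(B). The Fisher information has trace at most $\frac{16}9\cdot\frac{25}8I_d\le6I_d$. Now apply (3).

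**Part (B).** The estimator 0 has risk at most $d$, so assume $I_d>0$. On $(0,\frac12]$, define
$$m(u)=\min\{d,\lfloor\log_2(2+h(u))\rfloor\},\qquad r(u)=\frac{2+h(u)}{2-b},\qquad\psi(u)=\frac{h(u)}{2+h(u)}.$$
Then $r$ is a probability density and $2^m\le2r$.

A message is a pair $(u,Y)$. The vector $Y$ has signs on $m(u)$ uniformly chosen coordinates and zeros elsewhere. The cover draws $u\sim r$ and uses fair signs.

A user first rounds $x$ without bias to $\{\pm1\}^d$. With probability $(1-e^{-\epsilon})/4$, she draws $u$ uniformly from $(0,q_\epsilon]$ and uses her rounded signs. Otherwise she sends a cover message. In the first branch, $u$ has sub-probability density $\frac12\sinh\epsilon$ on $(0,q_\epsilon]$. Her likelihood ratio therefore lies between $1-(1-e^{-\epsilon})/4\ge e^{-\epsilon}$ and $1+\sinh\epsilon\le e^\epsilon$.

Averaged over demands, the first branch has density $h/4$. With $A=\int_0^{1/2}m\psi h$, we get
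$$\mathbb E[\psi(u)Y]=\frac{A}{4d}\theta,\qquad\mathbb E\|\psi(u)Y\|^2\le\int_0^{1/2}m\psi^2\,(r+h/4)\le\tfrac54A.$$
The average of $4d\,\psi(u)Y/A$ is thus unbiased, with risk at most $20d^2/(nA)$.

It remains to show that $I_d\le6A$. Where $g_\nu\le1$, Cauchy–Schwarz gives
$$\phi_d(g_\nu)\le(1-g_\nu)^2\le(1-b)^2=\Big(\int h\Big)^2\le\int_0^{1/2}\psi h\cdot\int_0^{1/2}(2+h)\le2A.$$
Where $g_\nu>1$, we have $g_\nu\le1+h$, and so
$$\phi_d(g_\nu)\le h\min\{\log(1+h),d\}\le4m\psi h.$$
For $h\le2$, the last step uses $\log(1+h)\le h\le4\psi$. For $h>2$, it uses $\psi\ge\frac12$ and $\min\{\log(1+h),d\}\le2m$. Integrating the two bounds completes the proof. ∎

## E Proof for Frequency Estimation

**Part (A).** Let $m=\lfloor k/2\rfloor$ and $\theta\in[-\frac12,\frac12]^m$. Set $p_{2j-1}=(1+\theta_j)/k$ and $p_{2j}=(1-\theta_j)/k$, with $p_k=1/k$ if $k$ is odd.

For any randomizer, $H_x=dK_x/dR-b$ is nonnegative. The output density is
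$$b+\sum_xp_xH_x\ge\frac{kb+\sum_xH_x}{2k},$$
and its $j$th partial derivative is $(H_{2j-1}-H_{2j})/k$. For $t\ge0$, we have $H^2\le2tH+(H-t)_+^2$. The trace of the Fisher information is therefore at most
$$\frac2k\,\mathbb E_R\frac{\sum_xH_x^2}{kb+\sum_xH_x}\le\frac2k\Big(2t+\sum_x\mathbb E_R\,\chi\big((H_x-t)_+\big)\Big)\le\frac{4t}k+2\int\chi\big((h-t)_+\big).$$
The last step is Proposition 1(B), since $\chi$ is convex and increasing. Optimizing over $t$ bounds the trace by $4\Gamma_k$.

Given $\hat p$, put $\hat\theta_j=k(\hat p_{2j-1}-\hat p_{2j})/2$. Then $\|\hat p-p\|^2\ge2\|\hat\theta-\theta\|^2/k^2$. Apply (3) and use $k/3\le m\le k/2$.

**Part (B).** Assume $\Gamma_k>0$, and fix a cutoff $v\in(0,\frac12]$ to be chosen below. A message is either a blank or a vector $\boldsymbol u\in[0,1]^k$. The cover is a blank or a uniform vector, with probability $\frac12$ each. A user sends a vector with sub-probability density
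$$\tfrac12\big(e^{-\epsilon}+2\sinh(\epsilon)\,\mathbf 1\{u_x\le\min\{q_\epsilon,v\}\}\big),$$
and a blank otherwise. The likelihood ratio of a vector is $e^{\pm\epsilon}$. That of a blank lies in $[1,2-e^{-\epsilon}]\subseteq[1,e^\epsilon]$. So the randomizer is local AHDP.

Define
$$\Lambda(v)=\int_0^vh,\qquad\lambda=b+\Lambda(v),\qquad\psi=\frac{h\mathbf 1_{[0,v]}}{k\lambda+h},\qquad A=\int\psi h.$$
Let $Y_x=\psi(u_x)$, with $Y_x=0$ for a blank. The coordinate $u_x$ has sub-probability density $\frac12\big(\lambda+p_x(h\mathbf 1_{[0,v]}-\Lambda(v))\big)$. Hence
$$\mathbb EY_x=\frac\lambda2\int\psi+p_xs,\qquad s=\frac12\Big(A-\Lambda(v)\int\psi\Big),\qquad\sum_x\mathbb EY_x^2\le\frac A2.$$
Both $\psi$ and $h$ are nonincreasing on $[0,v]$, so Chebyshev's integral inequality gives $\Lambda(v)\int\psi\le vA$. Thus $s\ge A/4$. Averaging $(Y_x-\frac\lambda2\int\psi)/s$ over users gives an unbiased estimator with risk at most $8/(nA)$.

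It remains to choose $v$ so that $A\ge\Gamma_k/4$. If $b\ge\frac12$, take $v=\frac12$. Then $\lambda=1\le2b$, so $A\ge\frac12\int\chi(h)\ge\Gamma_k/2$.

If $b<\frac12$, the continuous nondecreasing function $k(\Lambda(u)-b)$ is negative at 0 and positive at $\frac12$. Take
$$v=\sup\{u\le\tfrac12:k(\Lambda(u)-b)\le h(u)\},\qquad t=k(\Lambda(v)-b).$$
Then $t\ge0$, with $h\ge t$ on $(0,v)$ and $h\le t$ on $(v,1]$. Put $C=\int_0^v\chi(h)$. On $(0,v)$ we have $k\lambda+h=2kb+t+h\le2(kb+h)$, so $A\ge C/2$. Moreover,
$$C\ge\frac t{kb+t}\Lambda(v)=\frac tk,\qquad C\ge\int\chi\big((h-t)_+\big).$$
Therefore $\Gamma_k\le2C\le4A$. ∎
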